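\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\MGT}{M^{\textrm{GT}}}
\newcommand{\MR}{M^{\textrm{R}}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\po}{po}

\begin{document}

\title{Minimax Risk for Missing Mass Estimation\\ with an Imperfect Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimation of the missing mass of $n$ samples is studied when the
symbols come ranked by probability, possibly with mistakes. Without a
ranking, the minimax squared error is known to be asymptotically
$0.6080/n$. A correct ranking is shown to lower it to $0.25/n$. If up
to $I$ pairs of symbols may be in the wrong order, the constant stays
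at $0.25$ if and only if $I=o(n^{3/2})$, and it returns to $0.6080$ if
and only if $I/n^{3/2}\to\infty$. Sharp constants are also obtained
when the rank errors are bounded in any $\ell_r$ norm.
\end{abstract}

\section{Introduction}

The missing mass of a sample is the probability that one more draw
produces a new symbol. Its standard estimator, due to Good and
Turing~\cite{Good}, ignores the identities of the symbols. Yet word
lists and password dictionaries are often available in rough order of
frequency, even when the frequencies are not. We ask how much such a
ranking is worth, and how many mistakes it can contain.

Let $p$ be an unknown distribution on $\mathcal{X}=\{1,2,\ldots\}$,
where each symbol is labelled by its position in the supplied ranking.
Let $X^n$ consist of $n$ independent draws from $p$, among which $u$
occurs $N_u(X^n)$ times. The missing mass is
\[
M_0(X^n)\triangleq\sum_{u}p(u)\I(N_u(X^n)=0).
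\]
For a class $\cP$ of distributions, the minimax risk is
\[
R_n^*(\cP)\triangleq\inf_{\hat M_0}\sup_{p\in\cP}
E\big[(\hat M_0(X^n)-M_0(X^n))^2\big].
\]
Clipping an estimator to $[0,1]$ cannot increase its risk, so we may
allow real values.

An \emph{inversion} of $p$ is a pair $u<v$ with $p(u)<p(v)$. For
example, $(0.4,0.1,0.3,0.2)$ has two inversions. Let $\cK(I)$ be the
class of distributions with at most $I$ inversions. Thus $\cK(0)$
consists of the non-increasing distributions.

Mistakes can also be measured by displacement. For $1\le r\le\infty$,
let $\cP_r(D)$ consist of all $p=q\circ\sigma$, where $q$ is
non-increasing and $\sigma$ is a permutation of $\mathcal{X}$ with
\[
\|d\|_r\le D,\qquad d_u\triangleq|\sigma(u)-u|.
\]
For a finite permutation, $\|d\|_1$ lies between the number of
inversions and twice that number~\cite{DG}. Sorting with ties broken by
label, we get
\begin{equation}\label{eq:DG}
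\cP_1(I)\subseteq\cK(I)\subseteq\cP_1(2I).
\end{equation}
The budgets $I$ and $D$ may depend on $n$. The shape and support size
of $q$ are unknown and unrestricted.

\subsection{Good-Turing estimator and previous results}

The Good-Turing estimator is $\MGT\triangleq\Phi_1(X^n)/n$, where
$\Phi_1$ counts the symbols seen exactly once. Its bias is at most
$1/n$~\cite{MS}. To describe its risk, put
\[
f_J(\lambda)\triangleq e^{-2\lambda}\sum_{j=2}^{J}
\frac{j\lambda^{j-1}}{(j-1)!},\qquad 1\le J\le\infty,
\]
so that $f_1=0$ and
$f_\infty(\lambda)=(1+\lambda)e^{-\lambda}-e^{-2\lambda}$. For $J\ge2$,
let $K_J\triangleq\max_{\lambda>0}f_J(\lambda)$. The constants
$K_2=e^{-1}$, $K_3=2e^{-4/3},\ldots$ increase strictly to
$K_\infty\approx0.6080$.

Rajaraman, Thangaraj and Suresh~\cite{RTS} placed the unrestricted
minimax risk between $0.25/n$ and $0.6179/n$, up to $o(1/n)$. Acharya
et al.~\cite{ABKS} raised the lower bound to $0.570/n$, and showed that
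the worst-case risk of $\MGT$ is $(K_\infty+o(1))/n$. Yi and
You~\cite{YY} recently proved that $K_\infty$ is the minimax constant.

The closest work to ours is the study of nearly uniform distributions
in~\cite{YY}. If the support is known and $p$ is within relative error
$\epsilon$ of uniform, the minimax constant found there is $0$ for
$\epsilon\ll n^{-1/4}$, and $K_J$ for
$n^{-1/(2J)}\ll\epsilon\ll n^{-1/(2J+2)}$, $J\ge2$. The functions $f_J$
and these constants are due to that paper. Bias corrections of higher
order, with the same exponents, are familiar in semiparametric
estimation~\cite{RLTV,MSZ}. Side information has been used to estimate
support sizes~\cite{Eden} and distributions~\cite{BT}. We know of no
earlier minimax result for the missing mass given a ranking.

\subsection{New results}

The bound $0.25/n$ in~\cite{RTS} comes from one heavy symbol followed
by many equal light ones. These distributions are all correctly ranked.
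This suggests asking whether the bound, though loose in general, is the
right answer when the ranking is known. We show that it is, and find
exactly how good the ranking has to be. By Theorem~\ref{thm:kendall},
\begin{align*}
nR_n^*(\cK(I))\to 1/4&\iff I/n^{3/2}\to0,\\
nR_n^*(\cK(I))\to K_\infty&\iff I/n^{3/2}\to\infty.
\end{align*}
Away from the scale $n^{3/2}$, a ranking is therefore either as good as
a perfect one or of no use in the worst case. The second line also
strengthens the minimax theorem of~\cite{YY}: Good-Turing remains
optimal on a much smaller class.

Theorem~\ref{thm:main} treats every $\ell_r$ norm, in terms of
\[
\delta\triangleq D/n^{1+1/r}.
\]
For Spearman's distance $\sum_u d_u^2$ there is again a single
transition, at $n^{5/2}$. Intermediate steps appear when $r>2$. If every
rank is correct to within $D$ places, the constant is $1/4$ exactly when
$D=o(n^{3/4})$, and for $J\ge2$ it is $K_J$ when
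\[
n^{1-1/(2J)}\ll D\ll n^{1-1/(2J+2)}.
\]

The main difficulty is that small rank errors do not imply small errors
in probability. Where $q$ falls steeply, neighbouring symbols can have
very different probabilities, and these places are unknown. Our
estimator finds them by a multiscale test and keeps Good-Turing there.
Elsewhere it pools neighbouring symbols, as histogram estimators of
monotone densities do~\cite{Birge}.

Section~\ref{sec:upper} constructs and analyzes the estimator.
Section~\ref{sec:lower} proves the lower bounds and combines the two.

\section{Risk of a Rank-Aided Estimator}\label{sec:upper}

Fix $r$, an integer $J\ge1$ and $\varepsilon\in(0,1/2)$. Throughout this
section we assume
\begin{equation}\label{eq:standing}
\delta^\rho=O(n^{-1/2}),\qquad \rho\triangleq\min(J+1,r).
\end{equation}
For $p=q\circ\sigma\in\cP_r(D)$, write $\lambda_u=nq(u)$ and
$\mu_u=np(u)=\lambda_{\sigma(u)}$. Note that $\lambda_u\le n/u$.
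Constants $C$ depend only on $r,J,\varepsilon$, error terms are uniform
over $\cP_r(D)$, and $n$ is large. We write $\sd$ for standard
deviation. The variance we aim for is $V_J(p)/n$, where, for $X\sim p$,
\[
V_J(p)\triangleq\var\big(e^{-np(X)}\big)+E\big[f_J(np(X))\big].
\]

\subsection{A correction for one block}

For a vector $z$ with $s$ nonnegative entries, let $|z|$ be their sum,
$\osc(z)$ their range, and $\phi_i(z)$ the number equal to $i$. For a
set $B$ of $s$ symbols, $N_B$, $p_B$ and $\mu_B$ are the vectors indexed
by $B$. Good-Turing assigns $\phi_1(N_B)/n$ to the unseen symbols of
$B$. We subtract a term that cancels part of its error, and has almost
no mean if $p$ is almost constant on $B$.

\begin{lemma}\label{lem:block}
There are integers $s,L$ and a function $h$ on $\mathbb{Z}_{\ge0}^s$,
vanishing for $|z|>L$, with the following properties.
\begin{enumerate}
\item For every set $B$ of $s$ symbols and every $m\le n$,
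\[
|Eh(N_B(X^m))|\le C\min\{1,\osc(\mu_B)\}^{J+1}.
\]
\item If $Z$ has $s$ independent Poisson$(\lambda)$ entries and
$\lambda\le1/\varepsilon$, then $E[h(Z)\mid|Z|]=0$ and
\[
E(\phi_1-\lambda\phi_0-h)^2\le
s\lambda\big(e^{-2\lambda}+f_J(\lambda)+\varepsilon\big).
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $x_1,\ldots,x_{|z|}$ be any sequence with count vector $z$. Summing
over ordered tuples of distinct indices, define
\begin{align*}
U_j&=\sum_{i_1,\ldots,i_j}\ \sum_{u=1}^s\ \prod_{l=1}^j
\Big(\I(x_{i_l}=u)-\frac1s\Big),\\
U&=\sum_{j=2}^J\frac{(-1)^{j-1}}{(j-1)!}
\Big(1-\frac1s\Big)^{|z|-j}U_j,\\
h_0&=\phi_1-\frac{|z|\phi_0+\phi_1}{s}-U,\qquad h=h_0\,\I(|z|\le L).
\end{align*}
For $J=1$, subtracting $h_0$ essentially replaces $\phi_1$ by the count
of the block times its unseen fraction.

Let $Z$ have independent Poisson entries with means $\nu_u$, and let
$\bar\nu=|\nu|/s$. Then
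$E[|Z|\phi_0+\phi_1]=|\nu|\sum_ue^{-\nu_u}$. With $(k)_j$ the falling
factorial,
\begin{equation}\label{eq:fact}
E\big[(|Z|)_j\,t^{|Z|-j}\big]=|\nu|^je^{-(1-t)|\nu|}.
\end{equation}
Conditioning on $|Z|$, we see that $(1-1/s)^{|Z|-j}U_j$ has mean
$e^{-\bar\nu}\sum_u(\nu_u-\bar\nu)^j$. Expanding
$\sum_u(\nu_u-\bar\nu)e^{-\nu_u}$ about $\bar\nu$ now gives
\[
Eh_0(Z)=e^{-\bar\nu}\sum_{j>J}\frac{(-1)^{j-1}}{(j-1)!}
\sum_u(\nu_u-\bar\nu)^j.
\]
Multiply by $e^{|\nu|}$ and compare homogeneous parts. The polynomial
$Q_k(\nu)=\sum_{|z|=k}h_0(z)\prod_u\nu_u^{z_u}/z_u!$ is zero for
$k\le J$, and for $J<k\le L$,
\[
|Q_k(\nu)|\le C\osc(\nu)^{J+1}|\nu|^{k-J-1}.
\]
In particular $E[h\mid|Z|]=0$ when the means are equal. In the
multinomial model,
\[
Eh(N_B(X^m))=\sum_{k\le\min(L,m)}(m)_k(1-|p_B|)^{m-k}Q_k(p_B).
\]
A binomial probability is at most one, so
$(m)_kt^{k-J-1}(1-t)^{m-k}\le L!\,m^{J+1}$ for $t\in[0,1]$ and
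$J<k\le\min(L,m)$. Since $h$ is also bounded, part 1 follows for any
$s,L$.

Now let all the means equal $\lambda$. We have
\begin{align*}
\phi_1-\lambda\phi_0-h_0&=e^{-\lambda}(|Z|-s\lambda)+U+R,\\
R&=(|Z|-s\lambda)\Big(\frac{\phi_0}s-e^{-\lambda}\Big)+\frac{\phi_1}s.
\end{align*}
The expansion of $E(|Z|-s\lambda)^2(\phi_0-se^{-\lambda})^2$ over
coordinates has at most $3s^2$ nonzero terms, each at most $\lambda$.
Also $E(\phi_1/s)^2\le\lambda$. Hence $ER^2\le9\lambda$.

Given $|Z|$, the $x_i$ may be taken independent and uniform. The kernel
of $U_j$ has mean zero in each argument. For $j\ge2$ its second moment is
\[
s\Big(\frac{s-1}{s^2}\Big)^j+s(s-1)\Big(\frac{-1}{s^2}\Big)^j\le s^{1-j}.
\]
Thus, given $|Z|$, the $U_j$ are centered and orthogonal, with second
moments at most $j!(|Z|)_js^{1-j}$. By \eqref{eq:fact},
\[
E\big(e^{-\lambda}(|Z|-s\lambda)+U\big)^2\le
s\lambda\big(e^{-2\lambda}+e^{\lambda/s}f_J(\lambda)\big).
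\]
For large $s$ this proves the inequality in part 2 for $h_0$, with
$\varepsilon/2$ as the last summand. Finally, $h_0$ grows at most
polynomially, so $E(h-h_0)^2/\lambda\to0$ as $L\to\infty$, uniformly in
$0<\lambda\le1/\varepsilon$. Choose $L$ large.
\end{IEEEproof}

For finitely many disjoint blocks $B$ of size $s$ and fixed weights
$\omega_B\in[0,1]$, define
\begin{align*}
G_m&=\Phi_1(X^m)-nM_0(X^m),\\
H_m&=\sum_B\omega_Bh(N_B(X^m)).
\end{align*}
The next lemma lets us change the sample size.

\begin{lemma}\label{lem:stable}
There is $C_1\ge1$, depending only on $h$, such that for $n/2\le l\le m$,
both $\sd(G_m-G_l)$ and $\sd(H_m-H_l)$ are at most $C_1\sqrt{m-l}$.
\end{lemma}

\begin{IEEEproof}
By the Efron--Stein inequality~\cite{BLM}, a function $W$ of $X^m$ has
$\var W\le\sum_iE(W-W_i)^2$ whenever $W_i$ does not depend on $X_i$. We
obtain $W_i$ by deleting $X_i$.

Take $W=H_m-H_l$. A deletion changes $W$ by at most $4\max|h|$. For
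$i\le l$, there is no change unless the block of $X_i$ holds one of the
last $m-l$ samples and at most $L+1$ of the first $l$. So at most
$(L+2)(m-l)$ deletions have any effect. The same argument applies to
$\Phi_1$, with single symbols as blocks.

For $W=M_0(X^l)-M_0(X^m)$, deletions with $i\le l$ and with $i>l$
contribute at most
\begin{gather*}
l(m-l)\sum_up(u)^4(1-p(u))^{l-1}\quad\text{and}\\
(m-l)\sum_up(u)^3(1-p(u))^l,
\end{gather*}
respectively. As in \cite[Lemma 2]{RTS}, bounding a binomial probability
by one gives $\sum_up(u)^{i+1}(1-p(u))^k\le i!\,k!/(k+i)!$. Hence
$n^2\var W\le8(m-l)n^2/l^2\le32(m-l)$.
\end{IEEEproof}

\subsection{Locating the flat blocks}

Fill $[\varepsilon n,n/\varepsilon]$ from the left with as many disjoint
blocks $B=\{x,\ldots,x+s-1\}$ as fit. Below, $x$ always denotes the first
symbol of $B$. Put
\[
n_0=\lfloor(\varepsilon/C_1)^2n\rfloor,\quad n'=n-n_0,\quad
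w=\max(n^{0.7},n\delta).
\]
We call the last $n_0$ samples the pilot. Let $y_v$ indicate that $v$
occurs in the pilot, and set $y_v=1$ for $v\le0$. The steepness near $B$
is measured by
\[
Y_B=\max_{w\le t\le n}\ \frac n{t^2}\sum_{i=1}^t(y_{x-2t-i}-y_{x+2t+i}),
\]
where $t$ runs over integers. With a constant $A$ chosen in
Lemma~\ref{lem:select}, our estimator is
\begin{equation}\label{eq:est}
\MR\triangleq\MGT-\frac{H_{n'}}n,\qquad
\omega_B=\min\{1,(A-Y_B)_+\}.
\end{equation}
Define $\bar Y_B$ and $\bar\omega_B$ in the same way with $Ey_v$ in place
of $y_v$. Also let
\[
e_B=\min\Big\{1,\max_{u\in B}|\mu_u-\lambda_x|\Big\}.
\]

\begin{lemma}\label{lem:select}
There is $A$, depending only on $r,J,\varepsilon$, such that
$\bar Y_B\le A-2$ for all but $\varepsilon n/s$ blocks, and
\begin{equation}\label{eq:flat}
\sum_{B:\,\bar Y_B\le A+1}e_B^{J+1}\le C(n\delta^\rho+n^{0.4}).
\end{equation}
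\end{lemma}

\begin{IEEEproof}
For a nonnegative sequence $b$ on $\mathbb{Z}$, let
$b^*(x)=\sup_{t\ge0}(2t+1)^{-1}\sum_{|v-x|\le t}b_v$. The
Hardy--Littlewood inequalities~\cite{HL} state that
$\#\{b^*>\tau\}\le3\|b\|_1/\tau$, and that $\|b^*\|_r\le C\|b\|_r$ for
$r>1$.

Put $a(v)=1-(1-q(v))^{n_0}$. For $v\le0$, set $a(v)=1$ and $\sigma(v)=v$.
Then $a$ is non-increasing on $\mathbb{Z}$ and $Ey_v=a(\sigma(v))$. For a
given block, write $\Omega(t)=a(x-t)-a(x+t)$. Note that for $t\ge1$,
\begin{equation}\label{eq:local}
\sum_{|v-x|\le3t}d_v\le7t\,d^*(x).
\end{equation}

\emph{Most blocks pass the test.} Let $\alpha\ge1$. The increments of $a$
have $\ell_1$ norm at most one. So $\Omega(t)\le\alpha t/n$ for all
$t\ge1$, except at $9n/\alpha$ or fewer positions $x$. Since
$w\ge Dn^{-1/r}$, we have $d^*(x)\le\alpha w$ except at $n(C/\alpha)^r$
or fewer positions, and at none if $r=\infty$. Fix $\alpha$ so that there
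are at most $\varepsilon n/s$ exceptions in all. At any other $x$, for
$|v-x|\le3t$,
\[
|a(\sigma(v))-a(x)|\le\alpha(3t+d_v)/n.
\]
Summing and using \eqref{eq:local} gives $\bar Y_B\le13\alpha^2$. Take
$A=13\alpha^2+2$.

\emph{Rank errors cannot hide a steep drop.} Suppose $\bar Y_B\le A+1$.
Put
\[
\ell=\max(w,14d^*(x)),\qquad
\Lambda=\sup_{t\ge\ell}\Omega(t)/t<\infty.
\]
Let $\ell\le t\le n$ and $x-3t\le v<x-2t$. If $d_v\le t$, then
$a(\sigma(v))\ge a(x-t)$. If $d_v>t$, then
\[
a(\sigma(v))\ge a(x+d_v)\ge a(x-t)-\Omega(d_v).
\]
In both cases $a(\sigma(v))\ge a(x-t)-\Lambda d_v$. Likewise
$a(\sigma(v))\le a(x+t)+\Lambda d_v$ for $x+2t<v\le x+3t$. By
\eqref{eq:local},
\[
\frac{A+1}n\ge\frac{\Omega(t)}t-\frac{7\Lambda d^*(x)}t
\ge\frac{\Omega(t)}t-\frac\Lambda2.
\]
For $t>n$ we have $\Omega(t)/t\le1/n$. Taking the supremum over
$t\ge\ell$ gives $\Lambda\le2(A+1)/n$.

For $u\in B$ we have $|\sigma(u)-x|\le s+2sd^*(x)$, and so
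$|a(\sigma(u))-a(x)|\le C(w+d^*(x))/n$. The increasing map
$\lambda\mapsto1-(1-\lambda/n)^{n_0}$ has derivative at least $1/C$ on
$[0,1+1/\varepsilon]$, and $\lambda_x\le1/\varepsilon$. Therefore
\[
e_B\le Cw/n+C\min\{1,d^*(x)/n\}.
\]
The first term contributes at most $C(n\delta^{J+1}+n^{0.4})$ to
\eqref{eq:flat}. For the second term and $r>1$, H\"older's inequality
gives
\[
\sum_{1\le x\le n/\varepsilon}\Big(\frac{d^*(x)}n\Big)^\rho
\le Cn^{1-\rho/r}\Big(\frac Dn\Big)^\rho=Cn\delta^\rho.
\]
For $r=1$ we use $J+1\ge2$ and
\[
\sum_x\min\Big\{1,\frac{d^*(x)}n\Big\}^2
\le\int_0^12\tau\,\frac{3D}{n\tau}\,d\tau=6n\delta.
\]
This proves \eqref{eq:flat}.
\end{IEEEproof}

\subsection{Upper bound on risk}

The indicators $y_v$ are negatively associated. A sum of $t$ of them
therefore deviates from its mean by more than $\tau$ with probability at
most $2e^{-2\tau^2/t}$~\cite{DR}. Take $\tau=t^2/(2n\ln n)$ and recall
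that $t\ge n^{0.7}$. By a union bound, the event
\[
\mathcal{E}=\{|Y_B-\bar Y_B|\le1/\ln n\text{ for every }B\}
\]
fails with probability smaller than any power of $1/n$. Since $G_m$ and
$H_m$ are $O(n)$ for $m\le n$, its complement is negligible below.

On $\mathcal{E}$, the weights $\omega_B$ and $\bar\omega_B$ differ by at
most $1/\ln n$, and both vanish unless $\bar Y_B\le A+1$. Moreover,
$\omega_B=1$ for all but $\varepsilon n/s$ blocks. Let
$b=E[H_{n'}\mid\text{pilot}]$. Lemmas~\ref{lem:block}
and~\ref{lem:select}, with \eqref{eq:standing}, give
\begin{equation}\label{eq:bias}
|Eb|\le Cn\delta^\rho+o(\sqrt n),\qquad \sd(b)=o(\sqrt n).
\end{equation}

Next, fix weights arising from a pilot in $\mathcal{E}$, and consider
$F_m=G_m-H_m$ on a fresh infinite sample. Let $T$ be an independent
Poisson$(n)$ variable, and let $c=Ee^{-np(X)}$. We have
$E\var(F_T\mid T)\le\var(F_T-cT)$ and $E|T-n'|\le n_0+\sqrt n$, while
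$T<n/2$ has exponentially small probability. Center $F_T$ given $T$ and
apply the triangle inequality and Lemma~\ref{lem:stable}. This gives
\begin{equation}\label{eq:depois}
\sd(F_{n'})\le\sd(F_T-cT)+(2\varepsilon+o(1))\sqrt n.
\end{equation}

The counts $Z_u=N_u(X^T)$ are independent Poisson$(\mu_u)$ variables. Put
\[
\psi_u=\I(Z_u=1)-\mu_u\I(Z_u=0)-c(Z_u-\mu_u).
\]
This has mean zero and variance
$\mu_u[(e^{-\mu_u}-c)^2+f_\infty(\mu_u)]$, and these variances sum to
$nV_\infty(p)$. The variance of a block is convex in its weight, so
\[
\var(F_T-cT)\le nV_\infty(p)+\sum_B\omega_B\Gamma(\mu_B),
\]
where
\[
\Gamma(\mu_B)=\var h(Z_B)-2E\Big[h(Z_B)\sum_{u\in B}\psi_u\Big].
\]
Since $h$ has finite support, $\Gamma(\nu)$ is a sum of polynomials times
$e^{-|\nu|}$ or $e^{-2|\nu|}$. It is thus bounded and Lipschitz, uniformly
in $c\in[0,1]$. Let
$\beta(\lambda)=\lambda(f_\infty(\lambda)-f_J(\lambda))$. Comparing
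$\mu_B$ with $(\lambda_x,\ldots,\lambda_x)$ and using part 2 of
Lemma~\ref{lem:block}, we get
\[
\Gamma(\mu_B)\le-s\beta(\lambda_x)+\varepsilon s\lambda_x+Ce_B.
\]
We sum the three terms as follows.
\begin{enumerate}
\item By \eqref{eq:flat} and H\"older's inequality,
$\sum_B\omega_Be_B=o(n)$.
\item By telescoping,
$\sum_B\sum_{u\in B}(\lambda_x-\lambda_u)\le s/\varepsilon$. Hence
$\sum_Bs\lambda_x\le n+C$. As $\beta$ is Lipschitz, replacing each
$s\beta(\lambda_x)$ by $\sum_{u\in B}\beta(\lambda_u)$ costs at most $C$
in total.
\item We have $\sum_u\beta(\lambda_u)=n(V_\infty(p)-V_J(p))$ and
$0\le\beta(\lambda)\le\min(1,2\lambda^2)$. The symbols before the first
block contribute at most $\varepsilon n$ to this sum. Those after the
last block contribute at most $2\varepsilon n+s$, and those in blocks with
$\omega_B<1$ at most $\varepsilon n$.
\end{enumerate}
It follows that
\begin{equation}\label{eq:poisvar}
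\var(F_T-cT)\le n\big(V_J(p)+5\varepsilon+o(1)\big).
\end{equation}

Finally, write
\[
n(\MR-M_0)=(G_n-G_{n'})+(F_{n'}+b)-b.
\]
The first term has standard deviation at most $\varepsilon\sqrt n$, by
Lemma~\ref{lem:stable}. The second has constant mean given the pilot, so
\eqref{eq:depois} and \eqref{eq:poisvar} bound its variance. Using
\eqref{eq:bias} and $|EG_n|\le1$, we obtain the following.

\begin{theorem}\label{thm:upper}
Under \eqref{eq:standing}, the estimator \eqref{eq:est} satisfies,
uniformly over $p\in\cP_r(D)$,
\begin{align*}
|E[\MR-M_0]|&\le C\delta^{\min(J+1,r)}+o(n^{-1/2}),\\
\sqrt n\,\sd(\MR-M_0)&\le\sqrt{V_J(p)+5\varepsilon}+3\varepsilon+o(1).
\end{align*}
\end{theorem}

It remains to bound $V_J(p)$ over all shapes of $p$. Define
$K_1\triangleq1/4$.

\begin{lemma}\label{lem:sup}
For every finite $J\ge1$ and every $p$, $V_J(p)\le K_J$.
\end{lemma}

\begin{IEEEproof}
$V_1(p)$ is the variance of a variable in $[0,1]$. For $J\ge2$ we have
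$f_J'=e^{-2\lambda}(2-Q)$, where
\[
Q(\lambda)=\sum_{i=1}^{J-2}\frac{i\lambda^i}{i!}
+\frac{2J\lambda^{J-1}}{(J-1)!}.
\]
So $f_J$ is maximized at the positive root $\lambda_*$ of $Q=2$. We have
$Q(1/2)=2$ for $J=2$, and $Q(1/2)\le\sqrt e/2+3/4<2$ for $J\ge3$. Hence
$\lambda_*\ge1/2$.

Let $c=e^{-\lambda_*}$ and $g(\lambda)=f_J(\lambda)+(e^{-\lambda}-c)^2$,
so that $V_J(p)\le\sup g$. The Taylor coefficients of
$e^{2\lambda}g'=2ce^\lambda-Q$ change sign at most twice. By Descartes'
rule for power series~\cite{PS}, $g'$ has at most two positive zeros,
counted with multiplicity. It is positive near $0$ and near $\infty$, and
vanishes at $\lambda_*$. Also
\[
g(\lambda_*)=K_J\ge2\lambda_*c^2\ge c^2=g(\infty),
\]
so $g'$ is negative somewhere beyond $\lambda_*$. Therefore $g$ increases
up to $\lambda_*$, then decreases, and then increases to $c^2$. Its
supremum is $K_J$.
\end{IEEEproof}

\section{Lower Bounds on the Minimax Risk}\label{sec:lower}

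We insert a slightly sloping plateau between the heavy symbol and the
light symbols of~\cite{RTS}. The plateau is perturbed along the Poisson
polynomial directions used in~\cite{YY}; see also~\cite{Zhang} for
information bounds on random sums. To keep the rank errors small, we
perturb either every symbol by a little, or very few symbols by a fixed
amount. The second option reaches all orders $J$ at the same scale of
rank error, which is why $\cK(I)$ has a single transition.

\subsection{Lower bounds via prior distributions}

\begin{lemma}\label{lem:lower}
Given $r$, $J\ge2$, $\lambda>0$ and $\varepsilon>0$, there is $C_*$ with
the following property. Fix $\kappa\in[0,1)$ and $\Theta\ge1$. If
$\sqrt n\,\delta^{\min(J,r)}\ge C_*\Theta\kappa^2$ for all large $n$, then
\[
nR_n^*(\cP_r(D))\ge\frac{1-\kappa}4+\kappa(f_J(\lambda)-\varepsilon)
-\frac{\pi^2}{\Theta^2}-o(1).
\]
\end{lemma}

\begin{IEEEproof}
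\emph{The prior.} Let $0<\gamma\le\min(1,\lambda/4)$ be a constant chosen
below. For $0<\zeta\le\gamma$, take the grid $x_i=\zeta(2i/J-1)$,
$0\le i\le J$, and solve the Vandermonde system
\[
\sum_ib_ix_i^j=\begin{cases}0,&j=0,1,\\
(-1)^{j-1}j\lambda^je^{-\lambda},&2\le j\le J.\end{cases}
\]
Then $|b_i|\le C_2\zeta^{-J}$, where $C_2$ depends only on $J,\lambda$.
Choose $\tau$ and $\zeta$ with
\[
\tau\zeta^J=(J+1)C_2\Theta/\sqrt n,
\]
taking $\tau=1$ if $r\ge J$, and $\zeta=\gamma$ if $r<J$. For large $n$
we have $\tau\le1$ and $\zeta\le\gamma$, and in both cases
$\tau\zeta^2\to0$.

Draw $\theta$ from the density proportional to
$\cos^2(\pi\sqrt n\,\theta/2\Theta)$ on $|\theta|\le\Theta/\sqrt n$. Its
Fisher information is $\pi^2n/\Theta^2$. Let $N=n+n^{2/3}$ and
$k=\lceil\kappa N/\lambda\rceil$. Given $\theta$, draw
$\xi_1,\ldots,\xi_k$ independently, placing mass $\tau/(J+1)+\theta b_i$
at $x_i$ and a further mass $1-\tau$ at $0$. This is a probability law
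with mean zero. Assign rates $\nu_u$ to the symbols in this order:
\begin{enumerate}
\item one heavy symbol, of rate $N(1-\kappa)(2-\theta)/4$;
\item $k$ plateau symbols, the $i$th of rate
$\lambda+\gamma(k+1-2i)/(2k)+\xi_i$;
\item $n^2$ light symbols, sharing the rate $N(1-\kappa)(2+\theta)/4$
equally.
\end{enumerate}
Set $p=\nu/W$, where $W=\sum_u\nu_u=N+O(1)+\sum_i\xi_i$.

\emph{Rank errors.} For large $n$ only plateau symbols can be out of
order, so suppose $\kappa>0$. A symbol is displaced by at most the number
of inversions containing it. Below, $C$ depends only on
$r,J,\lambda,\gamma$.

If $r\ge J$, inverted symbols are within distance $2k\zeta/\gamma$. So
$\|d\|_r\le4\zeta k^{1+1/r}/\gamma$, and
\[
\big(\|d\|_r/n^{1+1/r}\big)^J\le C\Theta\kappa^2/\sqrt n.
\]
If $r<J$, a Chernoff bound shows that at most $2\tau k$ of the $\xi_i$
are nonzero, except with probability $e^{-\tau k/3}=o(1/n)$. These symbols
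move at most $k$ places, and the others at most $2\tau k$. So
$\|d\|_r^r\le4\tau k^{r+1}$, and
\[
\big(\|d\|_r/n^{1+1/r}\big)^r\le C\Theta\kappa^2/\sqrt n.
\]
With $C_*=C$, we get $p\in\cP_r(D)$ with probability $1-o(1/n)$.

\emph{Reduction to independent counts.} Draw independent counts
$Z_u\sim\text{Poisson}(\nu_u)$, and list the $T=\sum_uZ_u$ observations in
random order. Given $\nu$ and $T$, they are independent draws from $p$.
Hoeffding's inequality for $W$ and a Poisson tail bound give
$\mathbb{P}(T<n)=o(1/n)$. Let $S$ be the set of symbols absent from the
first $\min(n,T)$ observations, and let
$\tilde M=\sum_{u\in S}\nu_u/N\le2$. If $T\ge n$, then
$|\tilde M-M_0(X^n)|\le|W/N-1|$. Moreover,
\[
E(W-N)^2\le k\tau\zeta^2+O(1)=o(n).
\]
An estimator with values in $[0,1]$ and worst-case risk $R$ on $\cP_r(D)$
thus yields a function $\hat M$ of the list with
\begin{equation}\label{eq:reduce}
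\big(E(\hat M-\tilde M)^2\big)^{1/2}\le\sqrt R+o(n^{-1/2}).
\end{equation}

Given $\theta$ and the list, $S$ is known and the rates are independent.
The conditional mean of $\tilde M$ is therefore
\[
\bar M=\frac1N\sum_{u\in S}E_\theta[\nu_u\mid Z_u].
\]
We apply the van Trees argument~\cite{GL}. Let $\Delta$ be the
$\theta$-derivative of the log joint density of $\theta$ and the list.
Integrating by parts in $\theta$ for each list gives
$E[(\hat M-\bar M)\Delta]=E\partial_\theta\bar M$. By Cauchy--Schwarz,
\begin{equation}\label{eq:vt}
nE(\hat M-\tilde M)^2\ge\frac{(E\partial_\theta\bar M)^2}{E\Delta^2/n}
\ge2E\partial_\theta\bar M-\frac{E\Delta^2}n.
\end{equation}
Here $E\Delta^2$ is $\pi^2n/\Theta^2$ plus the sum of the average Fisher
informations of the $Z_u$.

\emph{Heavy and light symbols.} Their information totals
$n(1-\kappa)/4+o(n)$. All but at most $n$ of the light symbols lie in $S$,
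while the heavy symbol does so with probability $o(1)$. They therefore
contribute $(1-\kappa)/4+o(1)$ to $E\partial_\theta\bar M$.

\emph{Plateau symbols.} Write $\po_z(t)=e^{-t}t^z/z!$ and
$P_u(z)=E_\theta\po_z(\nu_u)$. The Charlier polynomials
\[
\chi_j(z)=\frac{\lambda^j\po_z^{(j)}(\lambda)}{\po_z(\lambda)}
=\sum_{i=0}^j\binom ji(z)_i(-\lambda)^{j-i}
\]
are orthogonal under Poisson$(\lambda)$, with squared norms $j!\lambda^j$.
Put $\chi=e^{-\lambda}\sum_{j=2}^J(-1)^{j-1}\chi_j/(j-1)!$. Then
\[
\sum_z\po_z(\lambda)\chi(z)^2=\lambda f_J(\lambda),\quad
\chi(1)-\chi(0)=e^\lambda f_J(\lambda).
\]
Expand $\po_z$ to order $J$ about the unperturbed rate of $u$, and use the
equations for the $b_i$ together with
$\sum_i|b_i|\zeta^{J+1}=O(\gamma)$. As $\gamma\to0$, for each $z$,
\[
P_u(z)\to\po_z(\lambda),\qquad
\partial_\theta P_u(z)\to\po_z(\lambda)\chi(z),
\]
uniformly in the other parameters of the prior. The same expansion bounds
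$z!P_u(z)$, its reciprocal, and $z!|\partial_\theta P_u(z)|$ by
$C_3^{z+1}$, where $C_3$ depends only on $J,\lambda$. By dominated
convergence, the information in $Z_u$ tends to $\lambda f_J(\lambda)$.

Next, $E_\theta[\nu_u\mid Z_u=z]=(z+1)P_u(z+1)/P_u(z)$. Its
$\theta$-derivative $g_u(z)$ grows at most geometrically in $z$, so
$Eg_u(Z_u)^2$ is bounded. As $\gamma\to0$,
\[
P_u(0)g_u(0)\to\lambda e^{-\lambda}(\chi(1)-\chi(0))=\lambda f_J(\lambda).
\]
Fix $\gamma$, depending only on $J,\lambda,\varepsilon$, so that this
quantity and the information are both within $\lambda\varepsilon/3$ of
$\lambda f_J(\lambda)$.

Every $u$ with $Z_u=0$ lies in $S$. Hence, uniformly in $u$ and $\theta$,
\begin{multline*}
\mathbb{P}(u\in S,Z_u\ge1)\\
\le E\big[(1-\nu_u/W)^n-e^{-\nu_u}\big]+\mathbb{P}(T<n)=o(1).
\end{multline*}
By Cauchy--Schwarz,
$E_\theta[\I(u\in S)g_u(Z_u)]=P_u(0)g_u(0)+o(1)$. Up to $o(1)$, the plateau
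therefore contributes at least $\kappa(f_J(\lambda)-\varepsilon/3)$ to
$E\partial_\theta\bar M$, and at most $\kappa(f_J(\lambda)+\varepsilon/3)$
to $E\Delta^2/n$. Substituting in \eqref{eq:vt} and using
\eqref{eq:reduce} completes the proof.
\end{IEEEproof}

\subsection{Combining the bounds}

\begin{theorem}\label{thm:main}
Fix $1\le r\le\infty$ and an integer $J\ge1$. Let $\delta=D/n^{1+1/r}$
and $R_n^*=R_n^*(\cP_r(D))$.
\begin{enumerate}
\item If $\sqrt n\,\delta^{\min(J+1,r)}\to0$, then
$\limsup nR_n^*\le K_J$.
\item If $\sqrt n\,\delta^{\min(J,r)}\to\infty$, then
$\liminf nR_n^*\ge K_J$.
\item $nR_n^*\to1/4$ if and only if $\sqrt n\,\delta^{\min(2,r)}\to0$.
\item For $r<\infty$, $nR_n^*\to K_\infty$ if and only if
$\sqrt n\,\delta^r\to\infty$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Part 1 follows from Theorem~\ref{thm:upper} and Lemma~\ref{lem:sup}, since
$\varepsilon$ is arbitrary. Lemma~\ref{lem:lower} with $\kappa=0$ and
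$\Theta\to\infty$ gives $\liminf nR_n^*\ge1/4$ for every $D\ge0$, which is
the bound of~\cite{RTS}. For part 2 with $J\ge2$, take $\lambda$
maximizing $f_J$, and let $\kappa\to1$, $\Theta\to\infty$ and
$\varepsilon\to0$. These facts and the worst-case risk of $\MGT$ prove the
``if'' statements in parts 3 and 4.

For the converses, note that our arguments apply along subsequences.
Suppose that $\sqrt n\,\delta^{\min(2,r)}\ge c>0$ on a subsequence. Use
Lemma~\ref{lem:lower} with $J=2$, $\lambda=1/2$, $\varepsilon=0.01$,
$\Theta=1/\kappa$ and $0<\kappa\le c/C_*$. Since $e^{-1}-0.01>0.35$,
\[
nR_n^*\ge\tfrac14+0.1\kappa-\pi^2\kappa^2-o(1).
\]
For small $\kappa$ the constant exceeds $1/4$, which proves part 3.

Suppose instead that $\sqrt n\,\delta^r$ is bounded on a subsequence. Take
$J\ge r$. Since $K_J<K_\infty$, Theorem~\ref{thm:upper} with small
$\varepsilon$ gives an estimator whose error has variance at most $K'/n$,
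with $K'<K_\infty$, and bias at most $C'/\sqrt n$ in absolute value. By
convexity of the variance, $n$ times the risk of $(1-t)\MGT+t\MR$ is at most
\[
(1-t)K_\infty+tK'+t^2C'^2+o(1).
\]
For small $t>0$ the constant is below $K_\infty$, which proves part 4.
\end{IEEEproof}

For $r=1$ we have $\sqrt n\,\delta=D/n^{3/2}$. Parts 3 and 4, the
inclusions \eqref{eq:DG}, and the bounds
$1/4-o(1)\le nR_n^*\le K_\infty+o(1)$ now give the result for inversions.

\begin{theorem}\label{thm:kendall}
The minimax risk over distributions with at most $I$ inversions satisfies
\begin{align*}
R_n^*(\cK(I))=\frac{1+o(1)}{4n}&\iff\frac I{n^{3/2}}\to0,\\
R_n^*(\cK(I))=\frac{K_\infty+o(1)}n&\iff\frac I{n^{3/2}}\to\infty.
\end{align*}
In particular, the minimax risk over all non-increasing distributions is
$(1+o(1))/(4n)$.
\end{theorem}

\section{Summary and Future Directions}

A ranking of the symbols lowers the minimax constant for the missing mass
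from $0.6080$ to $0.25$. The whole gain survives $o(n^{3/2})$ inversions,
and none of it survives a number of larger order. Under $\ell_r$ bounds
with $r>2$, the gain is lost in steps.

Several questions are left open. For $I=cn^{3/2}$ we have shown that
$nR_n^*$ stays bounded away from both $1/4$ and $K_\infty$, but we have not
found its limit. The estimator was designed for the asymptotic analysis,
and good parameters for moderate $n$ remain to be found. It would also be
useful to know the minimax constant when only a partial order on the symbols
is supplied.

\end{document}
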